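# Universality of the set of optimal controllers in full-order coherent quantum LQG control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coherent quantum Linear Quadratic Gaussian problem asks for a physically realizable quantum controller which stabilizes a linear quantum plant at the least mean square cost. For controllers of the same order as the plant, Vladimirov and Petersen derived stationarity equations and left open their solvability, the uniqueness of solutions and further reducibility. We construct a class of stable physically realizable plants, with nonsingular control penalty, for which these necessary conditions can be replaced with a necessary and sufficient condition of global optimality. This condition shows that every compact real algebraic set, the empty set included, is the set of optimal controllers of some plant, up to symplectic similarity. As a consequence, existence and non-uniqueness of an optimal controller are $\exists\mathbb R$-hard to decide, and achievability of a given cost is $\exists\mathbb R$-complete. We also obtain open sets of plants with exponentially many local minima, and rational plants whose unique optimal controller cannot be computed by finitely many linear equations, radicals and Riccati equations of subexponential order. These are worst-case results, with no bound imposed on the numbers of field channels.

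## 1. Introduction

In coherent feedback, a quantum plant exchanges fields with a second quantum system, and no measurement takes place in the loop. When both systems are open quantum harmonic oscillators, they obey linear quantum stochastic differential equations (QSDEs). The coefficients of these equations must preserve commutation relations and are therefore subject to quadratic physical realizability (PR) conditions [1].

The Coherent Quantum LQG (CQLQG) problem, posed by Nurdin, James and Petersen [2], is to minimize a steady-state quadratic cost under these conditions. Vladimirov and Petersen [3, Theorem 1] characterized the critical points of the cost over controllers of the plant order, and showed that the equations for the two gain matrices partially decouple. They left existence, uniqueness and further reducibility open. Subsequent work includes a Youla parameterization [4], gradient descent [5], a homotopy method [6] and stationarity conditions for controllers of Luenberger type [7]. The optimality conditions in this line of research are local, and, to our knowledge, it has not determined what the set of global minimizers can be.

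The classical problem is well understood. Under the usual assumptions, the optimal transfer function exists, is unique and comes from two Riccati equations. Moreover, for full-order controllers, every minimal critical point [8] and every local minimum [9] is globally optimal.

The present paper shows that all these properties fail in the quantum case. For an explicit class of PR plants, we find the optimal cost and all optimal controllers of the plant order (Theorem 1). The class is rich enough for the optimal controllers to form any prescribed compact real algebraic set (Theorem 2). This gives negative answers, in the worst case, to the three questions as they apply to optimal controllers (Theorems 3–5). In particular, the quasi-separation principle of [3] cannot be completed to a separation into Riccati equations of subexponential order, and this conclusion uses no complexity-theoretic hypothesis.

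Our plants have two parts. The first is optimally controlled by squeezers, which use up two controller variables per plant variable. The remaining controller variables can track only a subspace of the second part, and the PR conditions become polynomial equations on that subspace.

Universality theorems go back to Mnëv [10], and our encoding by subspaces is in the spirit of Reineke's theorem on quiver Grassmannians [11]. For classical static output feedback stabilization, $\exists\mathbb R$-completeness was proved by Liu [12]. The use of Galois groups to exclude exact solution methods follows [13, 14].

Sections 2–4 recall the model and the known equations. Section 5 defines the class of plants, and Sections 6 and 7 analyse the two parts of the cost. Section 8 proves the global optimality condition, Section 9 the universality theorem, and Section 10 its consequences. Two auxiliary constructions are placed in the appendices.

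## 2. Quantum plant and coherent controller

As in [3], the plant and the controller are governed by the QSDEs

$$dx=Ax\,dt+B_1dw+B_2d\eta,\qquad dy=Cx\,dt+D\,dw, \tag{1}$$

$$d\xi=a\xi\,dt+b_1d\omega+b_2dy,\qquad d\eta=\zeta\,dt+d\omega,\qquad \zeta=c\xi . \tag{2}$$

The matrices are real, all these vectors have even dimensions, and both $x$ and $\xi$ have dimension $n$. We put $b:=[b_1\ \ b_2]$ and assume throughout that $D=[I\ \ 0]$. The symbol $J$ denotes the canonical matrix

$$J:=I\otimes\mathbf J,\qquad \mathbf J:=\begin{bmatrix}0&1\\-1&0\end{bmatrix},$$

of the order required by the context. The quantum Wiener process $(w,\omega)$ has the Ito matrix $I+iJ/2$. With the performance output $\mathcal Z:=C_0x+D_0\zeta$, the closed-loop system has the matrices

$$\mathcal A=\begin{bmatrix}A&B_2c\\ b_2C&a\end{bmatrix},\qquad \mathcal B=\begin{bmatrix}B_1&B_2\\ b_2D&b_1\end{bmatrix},\qquad \mathcal C=[C_0\ \ D_0c]. \tag{3}$$

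We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_2$ for the Euclidean, Frobenius and frequency-domain $L_2$ norms. The last of these is normalized so as to be the $\mathcal H_2$-norm on stable systems.

## 3. Physical realizability

The controller is PR if

$$a\vartheta+\vartheta a^T+bJb^T=0,\qquad \vartheta c^T+b_1J=0 \tag{4}$$

holds with $\vartheta=J$. Such controllers are freely parameterized by $b$ and a symmetric matrix $R$ as $a=JR+bJb^TJ/2$ and $c=Jb_1^TJ$; see [3].

A similarity $(a,b,c)\mapsto(\sigma a\sigma^{-1},\sigma b,c\sigma^{-1})$ preserves (4), with $\vartheta$ replaced by $\sigma\vartheta\sigma^T$. Hence, a triple is similar to a PR controller if and only if it satisfies (4) with some nonsingular antisymmetric $\vartheta$. Two PR controllers are called *equivalent* if they are related by a symplectic similarity, that is, one with $\sigma J\sigma^T=J$.

The plant is PR if, for some nonsingular antisymmetric $\Theta$,

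$$A\Theta+\Theta A^T+B_1JB_1^T+B_2JB_2^T=0,\qquad \Theta C^T+B_1JD^T=0. \tag{5}$$

We regard the weights $C_0,D_0$ as part of the plant, and call the plant *regular* if it is PR, $A$ is Hurwitz and $D_0$ has full column rank. A controller is *admissible* if it is PR and makes $\mathcal A$ Hurwitz. The identity in the next lemma is well known; see, for example, [7].

**Lemma 1.** *For a PR plant and an admissible controller, $\boldsymbol\Theta:=\operatorname{diag}(\Theta,J)$ satisfies*

$$\mathcal A\boldsymbol\Theta+\boldsymbol\Theta\mathcal A^T+\mathcal BJ\mathcal B^T=0, \tag{6}$$

*and the pair $(\mathcal A,\mathcal B)$ is controllable.*

*Proof.* The diagonal blocks of (6) are the first equations in (5) and (4). The upper right block is $B_2(cJ+Jb_1^T)+(\Theta C^T+B_1JD^T)b_2^T$, which vanishes by the second equations. Thus $\boldsymbol\Theta=\int_0^\infty e^{t\mathcal A}\mathcal BJ\mathcal B^Te^{t\mathcal A^T}dt$. The range of this nonsingular matrix lies in the controllable subspace. ∎

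## 4. Coherent quantum LQG control problem

The problem is to minimize

$$E:=\operatorname{Tr}(\mathcal CP\mathcal C^T),\qquad \mathcal AP+P\mathcal A^T+\mathcal B\mathcal B^T=0, \tag{7}$$

over admissible controllers of order $n$. The word *optimal* will always refer to a global minimum. The matrix $P$ is also the steady-state covariance of the classical system (3) driven by a standard Wiener process. All covariances below are computed for that system.

Let $Q$ be the observability Gramian of (3), put $H:=QP$, and partition these matrices like $\mathcal A$. By [3, Theorem 1], an admissible controller is a critical point of $E$ if and only if, for some antisymmetric $\Phi$,

$$\begin{aligned}
&H_{22}=-\Phi J,\\
&\Phi b_1J+Q_{22}b_1+JP_{22}Jb_1JD_0^TD_0J+Q_{21}B_2+J(H_{12}^TB_2+P_{21}C_0^TD_0)J=0,\\
&\Phi b_2J+Q_{22}b_2+H_{21}C^T+Q_{21}B_1D^T=0 .
\end{aligned}\tag{8}$$

For fixed $P,Q,\Phi$, the last two equations are separate linear equations for $b_1$ and $b_2$. This is the quasi-separation principle. They are uniquely solvable if $Q_{22}\succ0$ and the spectral radius of $Q_{22}^{-1}\Phi$ is less than one [3, Lemma 4].

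## 5. A class of regular plants

The data of the construction are even integers $0<r\le\ell$, a positive diagonal matrix $\Lambda$ of order $\ell$ which commutes with $J$, and an antisymmetric matrix $\Xi$ of order $\ell$. Let $\mathfrak U$ be the set of $r$-dimensional subspaces $U\subset\mathbb R^\ell$ such that

$$\Lambda U=U,\qquad JU=U,\qquad u^T\Xi v=0\quad\text{for all }u,v\in U. \tag{9}$$

Define the dimensions

$$N:=\ell+2r,\qquad q:=N-r,\qquad g:=2N-r,\qquad n:=2N+g=2g+r,$$

and identify $\mathbb R^\ell$ with the span of the first $\ell$ coordinate vectors of $\mathbb R^N$. Put

$$\beta:=\operatorname{diag}(I_\ell,0_{2r}),\qquad \Omega:=\operatorname{diag}((\Lambda+I)J+\Xi,\ 0_{2r}),$$

$$\Theta:=\operatorname{diag}(\mathbf J\otimes I_N,\ I_{g/2}\otimes\mathbf J),\qquad Y:=2\Theta-\operatorname{diag}(\beta J,\Omega,0_g).$$

Let $\kappa$ be the least integer greater than $2+(\|\Omega\|^2+\|Y\|^2)/4$. Lemma 7 of Appendix A provides matrices $F$ and $G$ with

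$$\begin{aligned}FF^T&=\kappa I_N-\beta,& FJF^T&=\Omega,\\ GG^T&=(\kappa+2)I_n-\operatorname{diag}(\beta,0),& GJG^T&=Y.\end{aligned} \tag{10}$$

Split $G$ into block rows $G_1,G_2,G_3$ of heights $N,N,g$, and set

$$\Gamma:=\operatorname{diag}(2\kappa\Lambda^{-1},I_{2r}),\quad S:=I_g\otimes[1\ \ 0],\quad T:=I_g\otimes\operatorname{diag}(5,1),\quad \theta:=19q\kappa^2 .$$

The plant has the state $x=(x_1,x_2,x_3)$ with parts of dimensions $N,N,g$, the noise $w=(w_1,w_2)$ with $w_1=Dw$, and the matrices

$$A=-I_n,\quad B_1=\begin{bmatrix}0&G_1\\-FJ&G_2\\0&G_3\end{bmatrix},\quad B_2=\begin{bmatrix}\beta&0\\0&0\\0&S\end{bmatrix},\quad C=[F^T\ \ 0\ \ 0]. \tag{11}$$

The vectors $\eta,\omega,\zeta$ are split into parts of dimensions $N$ and $2g$, with $\zeta_j=c_j\xi$. The performance output is

$$\mathcal Z=(x_1+\Gamma^{-1}\zeta_1,\ 18\theta x_3,\ \theta\zeta_2). \tag{12}$$

This plant is regular. Indeed, $B_1JB_1^T+B_2JB_2^T=Y+\operatorname{diag}(\beta J,\Omega,0)=2\Theta$, while $\Theta C^T$ and $B_1JD^T$ have the block rows $0,-F,0$ and $0,F,0$.

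The cost splits as $E=E_1+\theta^2E_2$, where $E_1$ and $E_2$ are the steady-state mean squares of $x_1+\Gamma^{-1}\zeta_1$ and $(18x_3,\zeta_2)$. We will compare them with

$$E_1^*:=N+q\kappa/2,\qquad E_2^*:=54g+162(\kappa+2)g,\qquad E_*:=E_1^*+\theta^2E_2^*. \tag{13}$$

Reorder the noise as $(W,w_2)$, where $W:=(\omega_1,\omega_2,w_1)$. This permutes conjugate pairs and leaves $J$ unchanged. The variables $x_1$ and $\xi$ form a closed subsystem:

$$\begin{aligned}dx_1&=(-x_1+\beta c_1\xi)dt+[\beta\ \ 0\ \ 0]dW+G_1dw_2,\\ d\xi&=(b_2F^Tx_1+a\xi)dt+b\,dW.\end{aligned} \tag{14}$$

Let $(\mathcal A',\mathcal B',\mathcal C')$ be its matrices for the output $\zeta_2$, and let $Z$ be the corresponding transfer function. Finally, put $\iota:=[0\ \ I_{2g}\ \ 0]^T$ and $\mathcal D:=[\iota^T\ \ 0]$, so that $\iota^T$ and $\mathcal D$ extract $\omega_2$ from $W$ and from $(W,w_2)$.

## 6. An optimal squeezer

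The functions

$$\varphi_1(s):=\frac{s-1}{s+5},\qquad \varphi_2(s):=\frac{s-5}{s+1}$$

are the quadrature gains of a degenerate parametric amplifier. They solve the following extremal problem, in which the order is unrestricted.

**Lemma 2.** *Let $f_1,f_2$ be stable proper real-rational row vectors whose common value $f_\infty$ at infinity is a unit vector, and let $f_1f_2^*=1$ on the imaginary axis. Then, with $\delta_j:=f_j-\varphi_jf_\infty$,*

$$\Big\|\frac{18f_1}{s+1}\Big\|_2^2+\|f_1-f_\infty\|_2^2+\|f_2-f_\infty\|_2^2\ \ge\ 54+\frac{\|\delta_1\|_2^2+\|\delta_2\|_2^2}{326}. \tag{15}$$

*Proof.* Let $\langle\cdot,\cdot\rangle$ be the real $L_2$ inner product, and put

$$\mu(s):=\frac{18(5+s)}{(5-s)(1+s)},\qquad \bar\mu(s):=\mu(-s).$$

On the imaginary axis, $|\mu|=18/|s+1|$ and $\varphi_1\overline{\varphi_2}=1$. Multiplying the identity $f_1f_2^*-\varphi_1\overline{\varphi_2}=0$ by $\mu$ and integrating gives

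$$\langle\delta_1,\bar\mu\varphi_2f_\infty\rangle+\langle\mu\varphi_1f_\infty,\delta_2\rangle=-\langle\mu\delta_1,\delta_2\rangle. \tag{16}$$

Direct calculation shows that

$$\frac{324\varphi_1}{1-s^2}+\varphi_1-1=\bar\mu\varphi_2+\frac{24}{1-s},\qquad \varphi_2-1=\mu\varphi_1+\frac{12}{s-5}. \tag{17}$$

Now expand the left-hand side of (15) in $\delta_1,\delta_2\in\mathcal H_2$. The constant term is $324/10+36/10+36/2=54$. The last summands in (17) are orthogonal to $\mathcal H_2$, so by (16) the linear terms add up to $-2\langle\mu\delta_1,\delta_2\rangle$. The quadratic terms are $\|\mu\delta_1\|_2^2+\|\delta_1\|_2^2+\|\delta_2\|_2^2$. The left-hand side therefore equals

$$54+\|\delta_1\|_2^2+\|\delta_2-\mu\delta_1\|_2^2 .$$

At each frequency, the $(2\times2)$-matrix of this quadratic form has determinant $1$ and trace $2+|\mu|^2\le326$. Its eigenvalues are thus at least $1/326$. ∎

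**Lemma 3.** *For the plant (11)–(12) and any admissible controller,*

$$E_2\ge E_2^*+\|\delta\|_2^2/326,\qquad \delta:=Z+6(sI+T)^{-1}\mathcal D. \tag{18}$$

*Any stabilizing triple with $\delta=0$, whether PR or not, has $E_2=E_2^*$.*

*Proof.* The transfer function from the noise to $x_3$ is $(S(\mathcal D+Z)+[0\ \ G_3])/(s+1)$. Its two summands are orthogonal, since $w_2$ enters (14) through $G_1$, and $G_1G_3^T=0$. Hence,

$$E_2=162(\kappa+2)g+\Big\|\frac{18S(\mathcal D+Z)}{s+1}\Big\|_2^2+\|Z\|_2^2, \tag{19}$$

which proves the last assertion.

For an admissible controller, put $\Theta':=\operatorname{diag}(0_N,J)$. The $(x_1,\xi)$-block of (6) and the second equation in (4) give

$$\mathcal A'\Theta'+\Theta'\mathcal A'^T+\mathcal B'J\mathcal B'^T=0,\qquad \mathcal B'J\mathcal D^T=-\Theta'\mathcal C'^T .$$

On the imaginary axis, the resolvent $\rho:=(sI-\mathcal A')^{-1}$ therefore satisfies $\rho\mathcal B'J\mathcal B'^T\rho^*=\rho\Theta'+\Theta'\rho^*$. Substituting $Z=\mathcal C'\rho\mathcal B'$ yields the frequency-domain form of physical realizability (cf. [15]):

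$$(\mathcal D+Z)J(\mathcal D+Z)^*=J .$$

Thus Lemma 2 applies when $f_1$ is row $2j-1$ of $\mathcal D+Z$ and $f_2$ is row $2j$ multiplied on the right by the orthogonal matrix $J^T$. Summing (15) over $j=1,\dots,g$ and using (19) gives (18). ∎

## 7. Regression on the controller variables

To study $E_1$, we regress $x_1$ on $\xi$, a device related to the optimal projection equations of classical fixed-order control [16]. For any $M\in\mathbb R^{N\times n}$, put

$$e:=x_1-M\xi,\qquad L:=Mb,\qquad X:=\beta c_1-(I+Mb_2F^T)M-Ma .$$

Then (14) becomes

$$\begin{aligned}de&=(-(I+Mb_2F^T)e+X\xi)dt+([\beta\ \ 0\ \ 0]-L)dW+G_1dw_2,\\ d\xi&=(b_2F^Te+(a+b_2F^TM)\xi)dt+b\,dW.\end{aligned} \tag{20}$$

For an admissible controller, $P_{22}\succ0$ by Lemma 1, so there is a unique $M$ which makes $e$ uncorrelated with $\xi$.

**Lemma 4.** *For this $M$, let $\Sigma$ be the covariance of $e$, and put $K:=[\beta\ \ 0\ \ \Sigma F]$. Then $\Sigma\succeq I$ and*

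$$E_1=\operatorname{Tr}\Sigma+\|(M+\Gamma^{-1}c_1)P_{22}^{1/2}\|^2, \tag{21}$$

$$2(\Sigma-I)=\kappa I+LL^T-LK^T-KL^T,\qquad XP_{22}=(L-K)b^T, \tag{22}$$

$$(L-K)(L-K)^T=2(\Sigma-I)+\Sigma FF^T\Sigma-FF^T. \tag{23}$$

*Proof.* Equation (21) follows from $x_1+\Gamma^{-1}\zeta_1=e+(M+\Gamma^{-1}c_1)\xi$. The relations (22) are the $(e,e)$- and $(e,\xi)$-blocks of the Lyapunov equation for (20), where we use $\beta+G_1G_1^T=(\kappa+2)I$. Completing the square in the first of them, with $KK^T=\beta+\Sigma FF^T\Sigma$, gives (23).

If $\Sigma u=\lambda u$ and $|u|=1$, then $\lambda\ge0$, and (23) implies $(\lambda-1)(2+(\lambda+1)|F^Tu|^2)\ge0$. Hence $\lambda\ge1$. ∎

## 8. A necessary and sufficient condition for optimality

Let $U\subset\mathbb R^N$ be an $r$-dimensional subspace with $\beta\Gamma U\subset U$. Fix a matrix $V$ whose columns are an orthonormal basis of $U$, put $\Pi:=VV^T$, and define

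$$\begin{gathered}a_U:=-\operatorname{diag}(V^T(I+FF^T+\beta\Gamma)V,\ T),\\ b_U:=\begin{bmatrix}V^T\beta&0&V^TF\\0&I_{2g}&0\end{bmatrix},\qquad c_U:=-\operatorname{diag}(\Gamma V,\ 6I_{2g}).\end{gathered} \tag{24}$$

Both $b_U$ and $c_U$ have rank $r+2g=n$, so this realization is minimal.

**Lemma 5.** *The triple (24) is stabilizing and has the cost $E_*$. It satisfies (4) with a nonsingular antisymmetric $\vartheta$ if and only if $U\in\mathfrak U$. In that case $\vartheta$ is unique and equals*

$$\vartheta_U:=\operatorname{diag}(V^TJ\Gamma^{-1}V,\ J/6). \tag{25}$$

*Proof.* Take $M=[V\ \ 0]$ in (20). Then $X=0$ and $L=\Pi[\beta\ \ 0\ \ F]$. The system (20) is block triangular, with the Hurwitz diagonal blocks $-(I+\Pi FF^T)$ and $-\operatorname{diag}(I+V^T\beta\Gamma V,T)$. The variables $x_2,x_3$ contribute only the eigenvalue $-1$, so $\mathcal A$ is Hurwitz.

The projection $\Pi$ commutes with the symmetric matrix $\beta\Gamma$. It therefore commutes with $\beta$, which projects onto the range of $\beta\Gamma$, and with $FF^T$. For $\Sigma=I+\kappa(I-\Pi)/2$, this gives $LK^T=LL^T=\kappa\Pi$ and $(L-K)b^T=0$, so (22) holds. By uniqueness of solutions to the Lyapunov and Sylvester equations, $e$ has the covariance $\Sigma$ and is uncorrelated with $\xi$. Since $x_1+\Gamma^{-1}\zeta_1=e$, we get $E_1=E_1^*$. Also $\delta=0$, so $E=E_*$ by Lemma 3.

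The second equation in (4) reads

$$\vartheta\operatorname{diag}(V^T\Gamma,6I)=\operatorname{diag}(V^T\beta J,J).$$

If $\vartheta$ is nonsingular, comparison of the row spaces gives $\Gamma U=J\beta U$. Hence $U\subset\mathbb R^\ell$, and $\beta\Gamma U\subset U$ now implies $\Gamma U=U=JU$. These are the first two conditions in (9). Conversely, under those conditions, the unique solution is the nonsingular antisymmetric matrix (25). With this $\vartheta$, the left-hand side of the first equation in (4) is

$$\operatorname{diag}\big(V^T(-2(\kappa\Gamma^{-1}+I)J+J+\Omega)V,\ J-(TJ+JT)/6\big)=\operatorname{diag}(V^T\Xi V,\ 0),$$

where $\Xi$ is padded with zeros. It vanishes exactly when the third condition in (9) holds. ∎

**Theorem 1.** *For the plant (11)–(12), the infimum of $E$ over admissible controllers of order $n$ is $E_*$. An admissible controller is optimal if and only if it is similar to $(a_U,b_U,c_U)$ for some $U\in\mathfrak U$. In that case,*

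$$cb_1=-\operatorname{diag}(\Gamma\Pi,6I). \tag{26}$$

*This correspondence is a bijection between $\mathfrak U$ and the equivalence classes of optimal controllers.*

*Proof.* In Steps 1–3, we consider an admissible controller with $E\le E_*$ and use the notation of Lemma 4.

*Step 1: a dimension count.* By (18) and (21), $\operatorname{Tr}(\Sigma-I)\le q\kappa/2$, and so $I\preceq\Sigma\preceq q\kappa I$. The space

$$\mathcal N:=\{(u,v)\in\mathbb R^N\times\mathbb R^{2g}:\ b(K^Tu+\iota v)=0\}$$

has dimension

$$q'\ge N+2g-\operatorname{rank}b\ge N+2g-n=q. \tag{27}$$

Let $(u_j,v_j)$, $1\le j\le q'$, be an orthonormal basis of $\mathcal N$. Put

$$\varepsilon:=\sum_j|v_j|^2,\qquad \Pi:=I-\sum_ju_ju_j^T\succeq0 .$$

On $\mathcal N$ we have $LK^Tu=-L\iota v$, so (22) gives

$$2u^T(\Sigma-I)u=\kappa|u|^2-|v|^2+|L^Tu+\iota v|^2 .$$

Summing over the basis yields

$$\operatorname{Tr}(\Sigma-I)=\frac{\kappa q'}2-\frac{\kappa+1}2\varepsilon+\frac12\sum_j|L^Tu_j+\iota v_j|^2+\operatorname{Tr}((\Sigma-I)\Pi). \tag{28}$$

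*Step 2: a bound on $\varepsilon$.* To $(u,v)\in\mathcal N$ assign the direction

$$h(u,v):=\big(K^Tu+\iota v,\ -G_1^T\beta u/(\kappa+1)\big)$$

in the space of the noise $(W,w_2)$. Since $G_1G_1^T\beta=(\kappa+1)\beta$, equation (14) shows that $\mathcal B'h=0$. Hence $Zh=0$ and

$$\|\delta h\|_2^2=\|6(sI+T)^{-1}v\|_2^2\ge\tfrac{18}5|v|^2 .$$

On the other hand, $\Sigma FF^T\Sigma\preceq q^2\kappa^3I$, so

$$|h|^2\le(2+q^2\kappa^3)|u|^2+|v|^2\le2q^2\kappa^3(|u|^2+|v|^2).$$

As $h$ is linear, the vectors $h_j:=h(u_j,v_j)$ satisfy $\sum_jh_jh_j^T\preceq2q^2\kappa^3I$. It follows that $\frac{18}5\varepsilon\le2q^2\kappa^3\|\delta\|_2^2$, and in particular

$$\varepsilon\le q^2\kappa^3\|\delta\|_2^2. \tag{29}$$

Combining (18), (21), (28) and (29), we obtain

$$\begin{aligned}0\ge E-E_*\ge{}&\frac\kappa2(q'-q)+\Big(\frac{\theta^2}{326}-q^2\kappa^4\Big)\|\delta\|_2^2+\frac12\sum_j|L^Tu_j+\iota v_j|^2\\&+\operatorname{Tr}((\Sigma-I)\Pi)+\|(M+\Gamma^{-1}c_1)P_{22}^{1/2}\|^2 .\end{aligned} \tag{30}$$

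The coefficient of $\|\delta\|_2^2$ is positive, because $\theta^2=361q^2\kappa^4$. All five terms on the right are nonnegative. They must therefore vanish, and $E=E_*$.

*Step 3: the case of equality.* We now have $q'=q$, so $\operatorname{rank}b=n$ by (27). Also $\delta=0$, so all $v_j$ vanish by (29). Thus $\Pi$ is the orthogonal projection onto a subspace $U$ of dimension $r$. The last three terms of (30) give

$$L=\Pi L,\qquad \Sigma\Pi=\Pi,\qquad c_1=-\Gamma M .$$

Multiplying (23) on both sides by $\Pi$ shows that $\Pi L=\Pi K$, and hence

$$Mb=L=\Pi[\beta\ \ 0\ \ F].$$

Both $b$ and $[\beta\ \ 0\ \ F]$ have full row rank, so the range of $M$ is $U$. Since $bK^Tu_j=0$, we have $(L-K)b^T=-(I-\Pi)Kb^T=0$. By (22), $X=0$, that is,

$$Ma=-(I+\Pi FF^T+\beta\Gamma)M .$$

In particular, $\beta\Gamma U\subset U$.

The equality $\delta=0$ means that $\mathcal C'e^{t\mathcal A'}\mathcal B'=-6e^{-tT}\mathcal D$ for all $t\ge0$. At $t=0$, this gives $c_2b=-6\iota^T$. Differentiation gives $(\mathcal C'\mathcal A'+T\mathcal C')e^{t\mathcal A'}\mathcal B'=0$. The pair $(\mathcal A',\mathcal B')$ is controllable, because its Gramian is a principal submatrix of $P\succ0$. Hence $c_2a=-Tc_2$.

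These relations show that the square matrix

$$\sigma:=\begin{bmatrix}V^TM\\-c_2/6\end{bmatrix}$$

satisfies $\sigma a=a_U\sigma$, $\sigma b=b_U$ and $c=c_U\sigma$. It is nonsingular, since $b_U$ has rank $n$. The controller is therefore similar to (24), and $U\in\mathfrak U$ by Lemma 5.

*Step 4: the infimum.* Steps 1 and 2 show that $E\ge E_*$ for every admissible controller. To approach $E_*$, let the columns of $V$ be the coordinate vectors numbered $\ell+1,\ell+3,\dots,\ell+2r-1$, and put $f:=V^TF$. Then

$$\beta V=0,\quad \Gamma V=V,\quad V^TJV=0,\quad ff^T=\kappa I,\quad fJf^T=0 .$$

In the corresponding triple (24), replace the first block row of $b_U$ with

$$[\,-tJV^TJ\quad 0\quad f-t(1+1/\kappa)JfJ\,],\qquad t>0 .$$

The new matrix satisfies $bJb^T=\operatorname{diag}(2t(\kappa+1)J,J)$, while $a_U=-\operatorname{diag}((\kappa+1)I,T)$. Both equations (4) thus hold with $\vartheta=\operatorname{diag}(tJ,J/6)$. By Lemma 5 and continuity, the triple is stabilizing for small $t$, and its cost tends to $E_*$ as $t\to0$. Hence $\inf E=E_*$.

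*Step 5: the bijection.* By Lemma 5, every $U\in\mathfrak U$ yields an optimal controller. Formula (26) follows from (24) and recovers $U$ from a similarity invariant. If two PR controllers are carried to the same triple (24) by $\sigma$ and $\tilde\sigma$, then $\sigma J\sigma^T=\vartheta_U=\tilde\sigma J\tilde\sigma^T$. Hence $\tilde\sigma^{-1}\sigma$ is symplectic. ∎

The optimal controllers in Theorem 1 are stable and minimal, and inequivalent ones have different transfer functions. Extra vacuum inputs to the controller, which are allowed in [2], change nothing: they amount to appending pairs of zero columns to $F$, and this preserves (10).

These controllers also satisfy the solvability condition of [3, Lemma 4]. The tracking part and the squeezers are decoupled and uncorrelated. For the tracking part, the output $e$ evolves autonomously and is uncorrelated with $\xi$, so its block of $H_{22}$ is zero, while its block of $Q_{22}$ is positive definite. For each squeezer, the Lyapunov equations give $Q_{22}=\theta^2\operatorname{diag}(33,3)$ and $H_{22}=9\theta^2I_2$ in the canonical coordinates where $b_1=\sqrt6I_2$. The spectral radius of $Q_{22}^{-1}\Phi$ is therefore $3/\sqrt{11}<1$.

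## 9. A universality theorem

By a *spherical system* we mean finitely many equations

$$\hat z_{i(m)}^{\,T}W_m\hat z_{j(m)}=0,\qquad \hat z_j:=\begin{bmatrix}1\\ z_j\end{bmatrix}, \tag{31}$$

with real matrices $W_m$, for unknown unit vectors $z_j\in\mathbb R^{d_j}$. The indices $i(m)$ and $j(m)$ may coincide. Every unknown is required to occur in some equation, possibly one with $W_m=0$. The *size* of the system is $\tau:=\sum_m(d_{i(m)}+d_{j(m)})$.

Introduce one *node* for each unknown. For each equation, introduce two further nodes, called *copies* of the nodes $i(m)$ and $j(m)$. Number all nodes by $\alpha=1,\dots,\nu$, and let $z_\alpha$ and $d_\alpha$ refer to the unknown to which the node belongs.

**Lemma 6.** *Put $\ell:=2\sum_\alpha(1+d_\alpha)$ and $r:=2\nu$. There are matrices $\Lambda,\Xi$ as in Section 5 for which $\mathfrak U$ consists exactly of the ranges of*

$$V(z):=2^{-1/2}\operatorname{diag}_\alpha(\hat z_\alpha\otimes I_2), \tag{32}$$

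*where $z$ runs over the solutions of (31).*

*Proof.* Pair consecutive coordinates as real and imaginary parts, so that $\mathbb R^\ell=\bigoplus_\alpha\mathbb C^{1+d_\alpha}$ and $J$ is multiplication by $-i$. Let $\Lambda$ multiply the $\alpha$th summand by $\alpha$. The first two conditions in (9) then say that $U=\bigoplus_\alpha U_\alpha$, where each $U_\alpha$ is a complex subspace of its summand.

Let $\Xi$ be the matrix of the real antisymmetric form

$$\operatorname{Im}(u^*\Xi_1v)+\operatorname{Re}(u^T\Xi_2v),\qquad u,v\in\mathbb C^{\ell/2},$$

where $\Xi_1$ is real symmetric and $\Xi_2$ is real antisymmetric. With $\Upsilon:=\operatorname{diag}(1,-I)$ of the appropriate order, their blocks are as follows.

- Every diagonal block of $\Xi_1$ is $\Upsilon$.
- The block indexed by a node and one of its copies is $\Upsilon$ in both $\Xi_1$ and $\Xi_2$.
- The block of $\Xi_1$ indexed by the two copies made for the $m$th equation is $W_m$.

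The remaining blocks are zero, except for those dictated by symmetry and antisymmetry.

The substitutions $(u,v)\mapsto(iu,iv)$ and $v\mapsto iv$ show that this form vanishes on a complex subspace if and only if both $u^*\Xi_1v$ and $u^T\Xi_2v$ vanish there.

Let $U\in\mathfrak U$. Since $u^*\Upsilon u=0$ on $U_\alpha$, the first coordinate is injective on $U_\alpha$, and so $\dim_{\mathbb C}U_\alpha\le1$. These dimensions add up to $\nu$. Hence every $U_\alpha$ is spanned by $(1,p_\alpha)$ for a complex unit vector $p_\alpha$.

If $\alpha'$ is a copy of $\alpha$, the corresponding blocks give $p_\alpha^*p_{\alpha'}=p_\alpha^Tp_{\alpha'}=1$. By the case of equality in the Cauchy–Schwarz inequality, $p_{\alpha'}=p_\alpha=\overline{p_\alpha}$. All these vectors are thus real, and copies agree with their originals. The blocks $W_m$ now give exactly (31). Conversely, for a solution of (31), every block vanishes on the range of (32). ∎

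**Theorem 2.** *For every compact real algebraic set $\mathcal V\subset\mathbb R^d$, possibly empty, there are a regular plant and a linear map $\pi$ with the following property. The map*

$$(a,b,c)\mapsto\pi(cb_1)$$

*induces a homeomorphism from the space of equivalence classes of optimal controllers of the plant order onto $\mathcal V$, and its inverse is induced by a polynomial map.*

*If $\mathcal V$ is the solution set of a spherical system of size $\tau$, the plant can be chosen of order $n\le64\tau$. If that system is rational, then the plant, $\pi$ and $\inf E$ are rational and computable in polynomial time.*

*Proof.* By Lemma 8 of Appendix B, it suffices to consider a spherical system. Apply Theorem 1 to the data of Lemma 6.

By (26), $\Pi$ is a linear function of $cb_1$. Its diagonal blocks are $\frac12\hat z_\alpha\hat z_\alpha^T\otimes I_2$, and their first columns contain the entries of $z/2$. This defines $\pi$, which induces a continuous bijection onto $\mathcal V$.

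For the basis (32), padded with $2r$ zero rows, the matrix (25) is $\operatorname{diag}(\operatorname{diag}_\alpha(\alpha\mathbf J/(2\kappa)),J/6)$ and does not depend on $z$. A single fixed similarity therefore turns all the triples (24) into PR controllers. These depend polynomially on $z$ and provide the inverse map.

Finally, $\ell\le8\tau$ and $r\le\ell/2$, so $n\le4N\le8\ell\le64\tau$. Apart from Lemma 7, which is itself a polynomial-time procedure, the construction consists of the explicit formulas of Section 5 and Lemma 6. ∎

## 10. Existence, uniqueness and reducibility

Taking $\mathcal V$ empty gives a regular plant for which the infimum is not attained, although admissible controllers exist. Taking a sphere gives a continuum of inequivalent optimal solutions of (8). The next theorem shows that these situations are hard to recognize. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the real solvability of polynomial systems with integer coefficients. It contains NP.

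**Theorem 3.** *Consider regular plants with rational matrices, and controllers of the plant order.*

1. *It is $\exists\mathbb R$-complete to decide whether some admissible controller has $E\le\gamma$, for a given rational $\gamma$.*
2. *It is $\exists\mathbb R$-hard to decide whether an optimal controller exists.*
3. *It is $\exists\mathbb R$-hard to decide whether there are two inequivalent optimal controllers, even if one is known to exist.*

*Proof.* It is $\exists\mathbb R$-complete to decide whether finitely many rational polynomials of degree at most two have a common zero in the closed unit ball [17]. One slack variable turns such an instance into a spherical system $\hat z^TW_m\hat z=0$. For the plant of Theorem 2, solvability of this system is equivalent to the existence of an optimal controller, and also to the existence of an admissible controller with $E\le E_*$. This proves hardness in the first two assertions.

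The first problem belongs to $\exists\mathbb R$. Indeed, (4), (7) and $E\le\gamma$ are polynomial conditions, and $\mathcal A$ is Hurwitz if and only if $\mathcal AOO^T+OO^T\mathcal A^T+I=0$ for some real square matrix $O$.

For the third assertion, use the following system for a unit vector $(z,t)$:

$$t(1-t)=0,\qquad \begin{bmatrix}1-t\\ z\end{bmatrix}^TW_m\begin{bmatrix}1-t\\ z\end{bmatrix}=0 .$$

Its solutions are $(0,1)$ and the points $(z,0)$ for which $z$ solves the original system. ∎

A continuum of minimizers may disappear under a perturbation of the plant. The multiplicity of solutions of (8), however, persists.

**Theorem 4.** *For every $k\ge1$, there is a regular plant of order $n\le128k$ such that, for all sufficiently close plants with the same $D$, the cost has at least $2^k$ local minima over admissible controllers of order $n$, with pairwise different values. All of them solve (8), and at least $2^k-1$ are not optimal.*

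*Proof.* Take $k$ unknowns with $d_j=1$ and one trivial equation for each. Then $\tau=2k$, and Theorem 2 gives a plant with exactly $2^k$ optimal classes, which correspond to subspaces $U_j$.

Consider the space of equivalence classes of PR triples with $\operatorname{rank}b=\operatorname{rank}c=n$. It is locally compact, being the image of an open set of parameters $(R,b)$ under a continuous open map. It is also Hausdorff, because the Markov parameters separate classes. Indeed, two such triples with the same Markov parameters are minimal and hence similar, and the similarity is symplectic since $\vartheta c^T=-b_1J$ determines $\vartheta$.

Choose disjoint compact neighbourhoods $\mathcal K_j$ of the optimal classes which consist of stabilizing controllers. On each $\mathcal K_j$, the cost has a unique minimizer, and it is an interior point. For nearby plants, the minimum over $\mathcal K_j$ is therefore still attained in the interior, and its value depends continuously on the plant.

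To separate these values, append the entry $\sqrt t\,v^T\zeta_1$ to $\mathcal Z$. This adds $t\,v^Tc_1P_{22}c_1^Tv$ to the cost. As $t\to0+$, the minimizers over $\mathcal K_j$ converge to the $j$th optimal class, so the minimum is

$$E_*+t\,v^TS_jv+o(t),$$

where $S_j$ is the value of $c_1P_{22}c_1^T$ at that class. The symmetric matrices $S_j$ are different, since their ranges are the subspaces $\Gamma U_j=U_j$. Choose $v$ so that the numbers $v^TS_jv$ are pairwise different, and fix a small $t>0$. The resulting plant is regular, and its $2^k$ local minimum values remain different under further small perturbations. ∎

It remains to address reducibility. Call a number *$d$-accessible* if it lies in the last field of a finite tower $\mathbb Q=\mathbb K_0\subset\mathbb K_1\subset\cdots\subset\mathbb C$ in which every $\mathbb K_{j+1}$ is the splitting field over $\mathbb K_j$ of either a polynomial of degree less than $d$ or a binomial $t^m-\alpha$ of any degree.

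Uniquely solvable linear equations do not enlarge the field of their coefficients. This covers Lyapunov equations and the inversion of the operators acting on $b_1,b_2$ in (8). The stabilizing solution of a real algebraic Riccati equation of order $m$ is obtained by linear algebra from the eigenvalues of its Hamiltonian matrix, which has order $2m$. Hence, starting from rational data, any finite sequence of arithmetic operations, radicals, such linear equations and Riccati equations of orders $m<d/2$ produces only $d$-accessible numbers.

**Theorem 5.** *For every $k\ge2$, there is a rational regular plant of order $n\le512(k+2)$ whose optimal controller of order $n$ exists, is unique up to equivalence, and has no state-space realization with $(2^k+1)$-accessible entries. In particular, any computation of this controller by the operations just listed must use a Riccati equation of order greater than $2^{k-1}$.*

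*Proof.* Put $d:=2^k+1$. A point $z=(z',z'')$ of the unit circle determines the matrix

$$\Psi(z):=\begin{bmatrix}1+z'&z''\\ z''&1-z'\end{bmatrix}=2uu^T,\qquad |u|=1 .$$

The slope $t:=u_2/u_1$ identifies the circle with $\mathbb R\cup\{\infty\}$. Consider the following system for points $z_0,\dots,z_k$ with slopes $t_0,\dots,t_k$:

$$\Psi(z_{j+1})\begin{bmatrix}1-z_j'\\-1-z_j'\end{bmatrix}=0\quad(0\le j<k),\qquad \Psi(z_k)\begin{bmatrix}-1&-1\\0&1\end{bmatrix}\Psi(z_0)=0 .$$

It consists of $2k+4$ scalar equations of the form (31), so $\tau=8(k+2)$.

The first group says that $t_{j+1}=t_j^2$. The last equation fails when $t_0=t_k=\infty$, and otherwise says that $t_kt_0=t_0+1$. The solutions thus correspond to the real roots of $f(t):=t^d-t-1$. Since $d$ is odd, $f$ is negative on $(-\infty,1]$, and it increases to infinity on $[1,\infty)$. There is therefore exactly one real root $t_0$.

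Theorem 2 now gives a rational plant with a unique optimal class. The number $t_0=z_0''/(1+z_0')$ is a rational function, over $\mathbb Q$, of the Markov parameter $cb_1$. It therefore lies in the field generated by the entries of any realization. The $d$-accessible numbers form a field, so it suffices to show that $t_0$ is not $d$-accessible.

The Galois group of $f$ over $\mathbb Q$ is the symmetric group on $d$ letters [18]. Suppose that its Galois group over $\mathbb K_j$ contains the alternating group. The group over $\mathbb K_{j+1}$ is a normal subgroup of it, and the quotient is a quotient of $\operatorname{Gal}(\mathbb K_{j+1}/\mathbb K_j)$. Since $d\ge5$, this normal subgroup either contains the alternating group or is trivial. In the second case, the quotient would be non-solvable and of order at least $d!/2$. That is impossible, because $\operatorname{Gal}(\mathbb K_{j+1}/\mathbb K_j)$ is solvable or has order at most $(d-1)!$. By induction, $f$ remains irreducible throughout the tower. ∎

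## 11. Conclusion

For a class of regular quantum plants, we have strengthened the stationarity equations of [3] to a complete description of the globally optimal full-order controllers. Within this class, the optimal controllers can form any compact real algebraic set, even though the quasi-separated equations for the gain matrices are uniquely solvable at each of them. Stability and physical realizability of the plant, together with a nonsingular control penalty, thus guarantee neither existence nor uniqueness of an optimal controller, nor its computability from Riccati equations of subexponential order.

Our plants use a growing number of field channels, and it remains open whether universality holds with a bounded number. We have also not determined whether the global minimum exists and is unique for a generic plant, or whether the equations (8) can fail to have any solution, optimal or not.

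## Appendix A. Noise matrices with prescribed covariance and commutators

**Lemma 7.** *Let $Y$ be antisymmetric and let $O=O^T\succ I+YY^T/4$. Then there is a real matrix $X$ with an even number of columns such that $XX^T=O$ and $XJX^T=Y$. For rational $O$ and $Y$, a rational $X$ can be found in polynomial time.*

*Proof.* Factor $O-I-YY^T/4=X_0X_0^T$. Let the odd-numbered columns of $X$ form $X':=[I\ \ X_0]$ and the even-numbered ones form $X'':=[-Y/2\ \ 0]$. Then

$$XX^T=X'X'^T+X''X''^T=O,\qquad XJX^T=X'X''^T-X''X'^T=Y .$$

In the rational case, obtain $X_0$ from an $LDL^T$ factorization by writing each pivot $m/m'=mm'/m'^2$ as a sum of rational squares. The binary expansion of $mm'$ does this with polynomially many terms, since a power of two is a sum of at most two integer squares. ∎

## Appendix B. Compact algebraic sets as spherical systems

**Lemma 8.** *For every compact real algebraic set $\mathcal V$, there is a polynomial bijection from $\mathcal V$ onto the solution set of a spherical system, whose inverse is the restriction of a linear map.*

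*Proof.* For the empty set, use the equation $1=0$. Otherwise, rescale $\mathcal V$ into the open unit ball. By Schmüdgen's theorem [19], a polynomial which is positive on a compact real algebraic set coincides on that set with a sum of squares of polynomials. Thus $1-|t|^2=|p(t)|^2$ on $\mathcal V$ for some polynomial map $p$. The graph $\mathcal V':=\{(t,p(t)):t\in\mathcal V\}$ is then an algebraic subset of a unit sphere.

Let $m\ge1$ bound the degrees of its defining equations, and send $u\in\mathcal V'$ to the unit vector $z:=2^{-m/2}(1,u)^{\otimes m}$. Up to the common factor, the entries of $z$ are the monomials in $u$ of degree at most $m$, with repetitions.

The image is defined by affine and quadratic equations in $z$. The affine ones fix the constant entry, identify repeated monomials and express the equations of $\mathcal V'$. The quadratic ones write each monomial of degree at least two as a product of two monomials of lower degree. All of them have the form $\hat z^TW\hat z=0$, and $t$ is a linear function of $z$. ∎
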